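# Robust facility location by bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Carrizosa and Nickel, the robustness of a location is the smallest error in the estimated demands that pushes the transportation cost above a budget. Their main result concerns $n\ge 2$ demand points in the plane, Manhattan distances, no constraints on the location, and errors measured by an absolute norm. It states that a most robust location can be found in $O(n\log n+n\mathcal K)$ time, where $\mathcal K$ is the time needed to optimize over one cell of the grid through the demand points. We give a short proof in which one two-way test replaces their case analysis. Under the same assumptions it yields the better bound $O(n+\mathcal K\log^2 n)$, and $O(n)$ when the error norm is $l_1$, $l_2$ or a weighted $l_\infty$ norm. It also closes a gap in the original argument, which can fail on cells where the budget is already exceeded.

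**Key words:** Location, Robustness, Manhattan metric, Fractional programming, Prune and search

## 1 Introduction

A facility in the plane has to serve a set $A$ of $n$ clients. If client $a$ has demand $\omega_a$ and lies at distance $d_a(x)$ from the site $x$, the cost of service is the Weber objective

$$TC(\omega,x)=\sum_{a\in A}\omega_a d_a(x).$$

Carrizosa and Nickel [3] study the case in which the planner has only a positive estimate $\hat\omega$ of the demands, together with a budget $B>0$. They fix a norm $\|\cdot\|$ on demand vectors and ask for a site maximizing the *robustness*

$$\rho(x)=\inf\{\|\omega-\hat\omega\| : TC(\omega,x)>B,\ \omega\ge 0\}.\tag{1.1}$$

For $n\ge2$ and an absolute norm, their results form a chain of three steps.

1. The robustness is the positive part of an explicit ratio [3, Proposition 2.2].
2. For Manhattan distances, a maximizer of $\rho$ on $\mathbb R^2$ can be found in $O(n\log n+n\mathcal K)$ time, if the ratio can be maximized on any one grid cell in $O(\mathcal K)$ time [3, Proposition 3.8].
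3. For the maximum norm this time can be reduced to $O(n\log n)$. A similar reduction, using Fibonacci heaps, is outlined for the $l_1$ norm [3, Section 3.2].

We regard the second statement as the main theorem, and we prove all three.

The proof in [3] asks whether the optimum of a cell lies in its interior, on one of four edges, or at one of four corners. A corner excludes only a quadrant, so the search has to follow diagonals, inspect neighbouring cells and restart. We optimize over a whole row or column of cells instead. Its optimum always excludes one side of a grid line, and it is found by the same procedure. One elimination rule is therefore enough, and the number of cell problems falls from $O(n)$ to $O(\log^2 n)$.

The techniques are known. Solving a smaller problem to decide which side of a line to keep is the prune-and-search method of Megiddo [9]; see Zemel [13] and Ogryczak and Tamir [10] for related linear-time algorithms. The search closest to ours is that of Wang and Zhang [12] for a convex rectilinear center problem. They shrink a rectangle at median coordinates and charge the work to the grid lines still crossing it. Searches in unimodal arrays are studied in [6], and the local-to-global principle behind our rule is already used in [3, Lemma 3.2]. For later work on this notion of robustness, see [1] and [5]. Our contribution is a form of the search that needs only cell optima, together with a change of objective that makes it valid.

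The only outside result used for the main theorem is that the $k$-th smallest of $p$ numbers can be found in $O(p)$ time [2]. For the original bound of [3], sorting is enough. Throughout, arithmetic operations and comparisons of real numbers have unit cost.

Section 2 prepares the objective function. Section 3 contains the search, the cell problems for particular norms, and an example showing the gap in [3]. Conclusions and a short appendix follow.

## 2 The model

The distances $d_a(x)$ are nonnegative and vanish only for $x=a$. As in [3], we assume

$$n\ge 2,\tag{A1}$$

$$\|\cdot\|\text{ is absolute, that is, }\|(u_a)_{a\in A}\|=\|(|u_a|)_{a\in A}\|\text{ for all }u.\tag{A2}$$

The third assumption of [3], that $TC(\hat\omega,x)<B$ for some $x$, will not be needed.

### 2.1 A formula for the robustness

Write

$$N(x)=B-TC(\hat\omega,x),\qquad D(x)=\max_{\|u\|=1}TC(u,x).$$

Thus $D(x)$ is the dual norm of $(d_a(x))_{a\in A}$, and it is positive by (A1). Replacing each $u_a$ by $|u_a|$ preserves $\|u\|$ and cannot decrease $TC(u,x)$. Hence

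$$D(x)=\max\{TC(u,x): \|u\|=1,\ u\ge 0\}.\tag{2.1}$$

**Proposition 2.1.** *For every $x\in\mathbb R^2$, $\ \rho(x)=\max\{0,\,N(x)/D(x)\}$.*

The proof takes a few lines and is given in the Appendix.

### 2.2 A modified objective

Where the budget is exceeded, neither $\rho$ nor $N/D$ can guide a search. The first is constant there, and the second may have false local maxima (Example 3.1). We use instead

$$f(x)=\begin{cases}N(x)/D(x)&\text{if }N(x)>0,\\ N(x)&\text{if }N(x)\le 0.\end{cases}$$

Since $\rho=\max\{0,f\}$, a maximizer of $f$ on any set also maximizes $\rho$ on that set.

**Lemma 2.2.** *Let every $d_a$ be convex. If $f(y)>f(x)$, then $f(z)>f(x)$ for all $z=(1-\lambda)x+\lambda y$ with $0<\lambda\le 1$.*

*Proof.* The function $N$ is concave, and $D$ is convex by (2.1). Let $q=f(x)$. Put $h=N-qD$ if $q\ge0$, and $h=N-q$ if $q<0$. In both cases $h$ is concave, $h(x)=0$, and $h$ is positive exactly where $f>q$. Therefore $h(z)\ge\lambda h(y)>0$. □

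## 3 Bisection for the Manhattan metric

From now on $d_a(x)=|x_1-a_1|+|x_2-a_2|$, and the facility may be placed anywhere in $\mathbb R^2$.

A *box* is a set $R=[l_1,r_1]\times[l_2,r_2]$ in which $l_i$ and $r_i$ are $i$-th coordinates of points of $A$. We put

$$L_i(R)=\{a\in A: l_i<a_i<r_i\},\qquad s(R)=|L_1(R)|+|L_2(R)|,$$

and call $s(R)$ the *size* of $R$. If $a$ belongs to neither $L_1(R)$ nor $L_2(R)$, then $d_a$ is affine on $R$. A *cell* is a box of size zero, and its *cell problem* is, as in [3],

$$\max_{x\in R}\ N(x)/D(x).\tag{$P_R$}$$

A routine for $(P_R)$ may return any optimal point.

Let $R_0$ be the smallest box containing $A$. Projecting a point onto $R_0$ increases none of the distances $d_a$. The set in (1.1) can then only shrink, so the robustness does not decrease. It is therefore enough to maximize $f$ on $R_0$.

### 3.1 A recursive search

Given a box $R$, an index $i\in\{1,2\}$ and numbers $l_i\le m'<m<r_i$, define two halves and a strip of $R$ by

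$$R^-=\{x\in R:x_i\le m\},\qquad R^+=\{x\in R:x_i\ge m\},\qquad M=\{x\in R: m'\le x_i\le m\}.$$

**Lemma 3.1.** *Let $x^*$ maximize $f$ on $M$. Put $R'=R^+$ if $x^*_i=m$, and $R'=R^-$ otherwise. Then every maximizer of $f$ on $R'$ maximizes $f$ on $R$.*

*Proof.* Since $x^*\in R'$, it suffices to show that $f(y)\le f(x^*)$ for $y\in R\setminus R'$. For such a point, either $y_i<m=x^*_i$ or $x^*_i<m<y_i$. In both cases an initial piece of the segment from $x^*$ to $y$ lies in $M$. If $f(y)>f(x^*)$, Lemma 2.2 would give points of $M$ better than $x^*$. □

We apply this rule to a median row or column of cells.

**Algorithm 3.1.** *Search$(R)$*

**Input:** A box $R$.
**Output:** A maximizer of $f$ on $R$.

1. While $s(R)>0$ do
   - (a) Choose $i$ with $|L_i(R)|\ge s(R)/2$. Among the numbers $a_i$, $a\in L_i(R)$, counted with multiplicity, let $m$ be the lower median. Let $m'$ be the largest of them below $m$, or $l_i$ if there is none.
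   - (b) Set $x^*:=\text{Search}(M)$.
   - (c) If $x^*_i=m$, set $R:=R^+$. Otherwise set $R:=R^-$.
2. Let $v$ be a corner of the cell $R$ at which $N$ is largest. If $N(v)\le0$, return $v$. Otherwise return a solution of $(P_R)$.

**Lemma 3.2.** *Search$(R)$ terminates and returns a maximizer of $f$ on $R$.*

*Proof.* On a cell $N$ is affine, so $v$ maximizes $N$. If $N(v)\le0$, then $f=N$ on the cell and $v$ is a correct answer. If $N(v)>0$, then $f$ and $N/D$ have the same maximizers on the cell, because they agree where $N>0$ and are nonpositive elsewhere. For other boxes the claim follows from Lemma 3.1 by induction on the size, since $M$, $R^-$ and $R^+$ all have smaller size than $R$. □

**Lemma 3.3.** *Search$(R_0)$ solves $O(\log^2 n)$ cell problems and can be carried out in $O(n)$ further time.*

*Proof.* With each box we store the list $L_1(R)\cup L_2(R)$ and the three coefficients of

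$$g_R=\sum_{a\notin L_1(R)\cup L_2(R)}\hat\omega_a d_a,\tag{3.1}$$

which is affine on $R$. For $R_0$ this takes $O(n)$ time. To pass to a sub-box, we scan the list and add to $g_R$ the terms of the points that leave it. With linear-time selection [2], an iteration of Step 1 thus costs $O(s(R))$, apart from its recursive call.

Each iteration removes at least half of $L_i(R)$, and so multiplies the size by at most $3/4$. A call on a box of size $s\le 2n$ therefore makes $O(\log n)$ iterations, on boxes whose sizes add up to at most $4s$. Moreover, $L_i(M)=\emptyset$ by the choice of $m'$. We can now count from the inside out.

- A call on a cell takes $O(1)$ time and at most one cell problem, since $N=B-g_R$ there.
- A call on a box of size $s$ with $L_1$ or $L_2$ empty makes recursive calls only on cells. It takes $O(1+s)$ time and $O(\log n)$ cell problems.
- The call on $R_0$ makes recursive calls only on boxes with $L_1$ or $L_2$ empty. Each of its iterations takes $O(s(R))$ time and $O(\log n)$ cell problems, which gives the stated totals. □

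Lemmas 3.2 and 3.3 prove the main result.

**Proposition 3.4.** *Assume* (A1), (A2) *and Manhattan distances. If every cell problem is solvable in $O(\mathcal K)$ time, then a maximizer of $\rho$ on $\mathbb R^2$ can be computed in $O(n+\mathcal K\log^2 n)$ time, and in particular in $O(n\log n+n\mathcal K)$ time.*

For the second bound [2] is unnecessary. One can sort $A$ once by each coordinate, keep every list in both orders, and read off the medians.

No general position has been assumed. If $R_0$ has interior points, the cells visited are among the bounded cells of [3]. If $R_0$ is a segment, each cell visited is an edge of an unbounded cell of [3]. In Step 2 one may then solve the problem on that unbounded cell and project the answer onto $R_0$: the optimal value is positive, and projection does not decrease $\rho$.

### 3.2 Solving the cell problems

We now show that, for the four norms listed in [3, (2.2)–(2.5)], each cell problem met by the search takes constant time. The following fact is standard.

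**Lemma 3.5.** *If $N$ and $D$ are affine on a nonempty compact convex polygon, then $N/D$ attains its maximum over the polygon at a vertex.*

*Proof.* Let $q$ be the largest value of $N/D$ at a vertex. The affine function $N-qD$ is nonpositive at all vertices, and hence on the polygon. □

#### 3.2.1 The largest error

Let $\|u\|=\max_a|u_a|/c_a$ with all $c_a>0$. The choices $c_a=1$ and $c_a=\hat\omega_a$ give absolute and relative errors. Here $D=\sum_a c_ad_a$. Along with (3.1) we store the same sum with $c_a$ in place of $\hat\omega_a$. On reaching a cell we then know $N$ and $D$ as affine functions, and we compare the corners.

#### 3.2.2 The total error

Let $\|u\|=\sum_a|u_a|$, so that $D=\max_a d_a$. As in the classical treatment of the rectilinear center problem [8], the identity $d_a(x)=\max_{\sigma\in\{-1,1\}^2}\sigma^\top(x-a)$ gives

$$D(x)=\max_{\sigma\in\{-1,1\}^2}\left(\sigma^\top x-\mu_\sigma\right),\qquad \mu_\sigma=\min_{a\in A}\sigma^\top a .$$

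The four numbers $\mu_\sigma$ do not depend on the cell. They are computed once in $O(n)$ time, and no heaps are needed. According to which $\sigma$ attains the maximum, a cell splits into at most four polygons on which $D$ is affine. Each is described by seven linear inequalities, and we compare their vertices in constant time.

#### 3.2.3 The Euclidean error

Let $\|u\|=(\sum_a u_a^2)^{1/2}$, a case left in [3] to the iterative method of Dinkelbach [7]. Now $D^2=\sum_a d_a^2$. Along with (3.1) we store the six coefficients of the corresponding partial sum of the $d_a^2$.

On a cell, write $N(x)=\alpha^\top x+\beta$ and $d_a(x)=p_a^\top x+\gamma_a$. The stored numbers are then the coefficients of the convex quadratic form $Q(y,t)=\sum_a(p_a^\top y+\gamma_a t)^2$.

Step 2 poses $(P_R)$ only if $N>0$ somewhere on the cell. In that case $(P_R)$ amounts to minimizing $D^2/N^2$ over $\{x\in R:N(x)>0\}$, and the minimum is attained. The substitution $(y,t)=(x,1)/N(x)$ of Charnes and Cooper [4] turns this into

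$$\min\{Q(y,t):\ \alpha^\top y+\beta t=1,\ \ t\ge0,\ \ tl_i\le y_i\le tr_i\ \ (i=1,2)\}.$$

Every feasible point has $t>0$, since $t=0$ would force $y=0$. Hence $x=y/t$ inverts the substitution.

This is a convex quadratic program with three variables and five inequalities, for which the Karush–Kuhn–Tucker conditions are necessary and sufficient. For each of the $2^5$ choices of active inequalities, these conditions form a linear system of equations and inequalities of fixed size. Solving these systems by elimination gives an optimum in constant time.

In all three cases the additional bookkeeping costs $O(n)$ in total, by the proof of Lemma 3.3. We obtain

**Corollary 3.6.** *Assume* (A1) *and Manhattan distances, and let $\|\cdot\|$ be the $l_1$ norm, the $l_2$ norm or a weighted $l_\infty$ norm. Then a maximizer of $\rho$ on $\mathbb R^2$ can be computed in $O(n)$ time.*

The following instance illustrates the search and shows why $N/D$ was replaced by $f$.

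**Example 3.1.** Let $A=\{(0,0),(1,1),(2,2),(5,5)\}$, $\hat\omega=(1,1,1,20)$, $B=26$ and $\|u\|=\max_a|u_a|$. The estimated cost at $(5,5)$ is $24<B$, so all the assumptions of [3] hold. We have:

| $x$ | $(0,0)$ | $(0,1)$, $(1,0)$ | $(1,1)$ | $(5,5)$ |
|---|---|---|---|---|
| $N(x)$ | $-180$ | $-159$ | $-138$ | $2$ |
| $D(x)$ | $16$ | $14$ | $12$ | $24$ |
| $N(x)/D(x)$ | $-11.25$ | $-11.357\ldots$ | $-11.5$ | $1/12$ |

The ratio is smaller at $(1,1)$ than at both $(0,0)$ and $(5,5)$. It is therefore not quasiconcave on the plane, contrary to [3, Lemma 2.5]. Its only maximizer on the first cell $[0,1]^2$ is the lower left corner. The first rule of [3, Corollary 3.4] then declares $(0,0)$ globally optimal, although $\rho(0,0)=0<\rho(5,5)$.

Our search, taking $i=1$ in case of a tie, examines the strips

$$[0,1]\times[0,5],\qquad [1,5]\times[0,1],\qquad [1,2]\times[1,5],\qquad [2,5]\times[1,2].$$

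On each of them $f=N$, and the maximizers are $(1,5)$, $(5,1)$, $(2,5)$ and $(5,2)$. Each time $R^+$ is kept. The remaining cell $[2,5]^2$ yields the most robust location $(5,5)$, with robustness $1/12$.

## 4 Conclusions

The main theorem of [3] follows from two observations. The modified objective $f$ improves at once along any segment leading to a better point. Consequently, its maximizer on a strip tells us which side of the strip's boundary to keep. Applying this rule to median strips gives the theorem with $O(\log^2 n)$ cell problems and linear additional work.

These bounds concern the unconstrained planar problem with Manhattan distances. For absolute norms other than those of Corollary 3.6 they are, as in [3], relative to a routine for the cell problem.

## 5 Appendix

The argument below is the classical computation of the distance to a hyperplane (see, for example, [11]). By (2.1) it can be done along a nonnegative direction, so the constraint $\omega\ge0$ needs no separate lemma.

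*Proof of Proposition 2.1.* Put $\tau=\max\{0,N(x)/D(x)\}$. If $TC(\omega,x)>B$, then

$$N(x)<TC(\omega-\hat\omega,x)\le\|\omega-\hat\omega\|\,D(x).$$

Hence $\rho(x)\ge\tau$. Conversely, let $u$ attain the maximum in (2.1), and let $t>\tau$. The vector $\omega=\hat\omega+tu$ is nonnegative, lies at distance $t$ from $\hat\omega$, and satisfies $TC(\omega,x)=B-N(x)+tD(x)>B$. Thus $\rho(x)\le t$ for every $t>\tau$. □
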